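\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\title{A Short Proof of the Convergence of Kernel Analog Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel analog forecasting (KAF) predicts an observable of a dynamical system by regressing its future values on the leading eigenvectors of a kernel matrix. Alexander and Giannakis showed that the forecast converges uniformly to an ideal target function as the training trajectory grows, and then to the conditional expectation as more eigenvectors are retained. Their proof depends on the spectral perturbation theory of collectively compact operators. This paper proves the theorem, under the same assumptions, with no perturbation theory. The empirical eigenfunctions have limits by the Arzel\`a--Ascoli theorem, and the sum of the squared eigenvalues shows that these limits leave out no eigenfunction. The argument covers data-dependent kernels and repeated eigenvalues without modification. A rotation of the circle illustrates what happens when the spectral truncation splits an eigenspace.
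\end{abstract}

\section{Introduction}

Analog methods forecast a time series from the recorded evolution of past states that resemble the present one. The idea goes back to Lorenz \cite{Lorenz69}, and its kernel version, known as kernel analog forecasting (KAF), is due to Zhao and Giannakis \cite{ZG16}. The basic consistency result for KAF is Theorem~14 of Alexander and Giannakis \cite{AG20}. It states that the forecast built from $n$ samples and $\ell$ kernel eigenfunctions converges uniformly as $n\to\infty$, and that its limit converges in mean square to the conditional expectation as $\ell\to\infty$. The samples need only equidistribute, and the kernel may depend on the data. Later studies of KAF, such as \cite{BGMS21}, rely on this result.

The difficult part of the theorem is the convergence of the eigenvectors of kernel matrices to the eigenfunctions of an integral operator. In \cite[Lemma~12]{AG20} this is imported from work based on the method of von Luxburg, Belkin, and Bousquet \cite{LBB08}. That method realizes the matrices as operators on a space of continuous functions, proves that these operators converge compactly, and applies a perturbation theorem for Riesz projections in Banach spaces \cite{Anselone71,Chatelin83}. A recent treatment of discontinuous kernels \cite{Dias26} follows the same plan. Rosasco, Belkin, and De Vito \cite{RBD10} found a simpler route, which combines Hilbert--Schmidt convergence on a reproducing kernel Hilbert space (RKHS) with self-adjoint perturbation bounds. Their route needs one RKHS for all $n$, however, and uniform convergence of data-dependent kernels does not supply the required convergence in such a space; see \cite[Remark~13]{AG20}.

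The contribution of this paper is a proof of the full theorem in which the empirical and limiting operators are never placed on a common space. We extract uniform limits of the empirical eigenfunctions, together with limits $\theta_i$ of their eigenvalues. The limit functions are orthonormal eigenfunctions of the integral operator, so $\theta_i$ is at most its $i$-th eigenvalue $\lambda_i$. On the other hand, the sum of the squared eigenvalues is the integral of the squared kernel, which passes to the limit and gives $\sum_i\theta_i^2=\sum_i\lambda_i^2$. Hence $\theta_i=\lambda_i$ for all $i$, and the limit functions form a complete eigenbasis. The convergence of the forecasts follows directly.

Each ingredient has a history. Passing from symmetric matrices to integral operators originates with Hilbert \cite{Hilbert04}, and extracting eigenfunctions by equicontinuity is classical \cite[Chapter~III]{CH53}. Bengio et al.\ \cite{Bengio04} observed that uniform limits of empirical eigenfunctions, when they are assumed to exist, solve the limiting eigenvalue problem; see also \cite[Proposition~8.3.6]{Kassab19}. The closest precedent for the last step is in the theory of graph limits, where Borgs et al.\ \cite[Section~6]{BCLSV12} identify subsequential limits of eigenvalues by applying dominated convergence to all their high power sums. Here one power sum is enough, because the eigenfunctions provide an inequality for each eigenvalue. We are not aware of an earlier proof of the KAF theorem along these lines.

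Section~\ref{secKAF} defines the ideal and empirical forecasts. Section~\ref{secError} contains the entire proof, and ends with the statement of the result as Theorem~\ref{thmMain}. Section~\ref{secCircle} works out an example with a repeated eigenvalue, and Section~\ref{secConclusions} offers concluding remarks. The textbook facts that we use are stated in Appendix~\ref{app}.

\section{Kernel analog forecasting techniques}\label{secKAF}

We recall the construction in \cite{AG20}, keeping only what the convergence theorem requires.

\subsection{Mathematical background}

\paragraph{Dynamics and data.}
Let $\{\Phi^t\}_{t\ge0}$ be a semigroup of maps on a metric space $\Omega$, preserving a Borel probability measure $\mu$ with compact support. We observe a covariate $X:\Omega\to\mX$, with values in a metric space, and wish to predict a response $Y:\Omega\to\mathbb C$. The value of the response at lead time $\tau$ is $U^\tau Y=Y\circ\Phi^\tau$, where $U^\tau$ is the Koopman operator. Given a starting state $\omega_1$ and a sampling interval $\Delta t>0$, the training data are
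\[
x_j=X(\omega_j),\qquad y_j=Y(\omega_j),\qquad \omega_j=\Phi^{(j-1)\Delta t}(\omega_1).
\]
Set $\mu_n=\frac1n\sum_{j=1}^n\delta_{\omega_j}$, and write $\mu_X$ and $\mu_{X,n}$ for the images of $\mu$ and $\mu_n$ under $X$. We assume throughout:
\begin{enumerate}[label=(A\arabic*),leftmargin=3.5em]
\item The maps $\Phi^t$, $X$, and $Y$ are continuous.
\item There is a compact set $\mU\subseteq\mX$ that contains every $x_j$ and has $\mu_X(\mU)=1$.
\end{enumerate}
The space $C(\mU)$ carries the uniform norm, and inner products are conjugate-linear in the first argument.

\paragraph{Conditional expectation.}
The forecast with least mean square error is the \emph{regression function} $Z_\tau\in L^2(\mu_X)$, defined by $Z_\tau\circ X=\mathbb E[U^\tau Y\mid X]$. Equivalently,
\begin{equation}\label{eqZ}
\langle g,Z_\tau\rangle_{L^2(\mu_X)}=\langle g\circ X,U^\tau Y\rangle_{L^2(\mu)},\qquad \forall g\in L^2(\mu_X).
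\end{equation}

\subsection{Ideal target function}

Let $k:\mU\times\mU\to\mathbb C$ be a Mercer kernel, meaning that $k$ is continuous and all the matrices $[k(z_i,z_j)]$, with $z_1,\dots,z_m\in\mU$, are Hermitian and positive-semidefinite. The operator
\[
Gf=\int_\mU k(\cdot,z)f(z)\,d\mu_X(z)
\]
on $L^2(\mu_X)$ is compact, self-adjoint, and non-negative. List its positive eigenvalues with multiplicity as $\lambda_1\ge\lambda_2\ge\cdots$, continuing with zeros if the rank is finite. The kernel is called \emph{$L^2(\mu_X)$-strictly-positive} if $\ker G=\{0\}$.

By an \emph{eigenbasis} of $G$ we mean a family $(\phi_i)_{i:\lambda_i>0}$ in $C(\mU)$ such that
\begin{equation}\label{eqEig}
\int_\mU\overline{\phi_i}\,\phi_j\,d\mu_X=\delta_{ij},\qquad
\lambda_i\phi_i(x)=\int_\mU k(x,z)\phi_i(z)\,d\mu_X(z),\quad\forall x\in\mU.
\end{equation}
Eigenbases exist by the spectral theorem: the second identity selects a continuous representative of each $L^2$ eigenfunction, its Nystr\"om extension. An eigenbasis has as many members in each eigenspace of positive eigenvalue as the dimension of that eigenspace, so it is an orthonormal basis of $(\ker G)^\perp$.

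\begin{defn}[ideal target function]\label{defIdeal}
Suppose that $\lambda_\ell>0$. The ideal target function associated with an eigenbasis of $G$ is
\[
f_{\tau,\ell}=\sum_{i=1}^\ell\alpha_i(\tau)\phi_i,\qquad
\alpha_i(\tau)=\langle\phi_i\circ X,U^\tau Y\rangle_{L^2(\mu)}.
\]
We write $\mF_{\tau,\ell}\subset C(\mU)$ for the set of these functions as the eigenbasis varies.
\end{defn}

If $\lambda_\ell>\lambda_{\ell+1}$, then $\mF_{\tau,\ell}$ has exactly one element. Indeed, the first $\ell$ members of two eigenbases are then related by a unitary matrix that mixes only equal eigenvalues. The relation holds on all of $\mU$ by \eqref{eqEig}, and it leaves $f_{\tau,\ell}$ unchanged. This includes the setting of \cite[Section~3.2]{AG20}, where $\lambda_1,\dots,\lambda_\ell$ are taken to be simple.

\subsection{Data-driven target function}

For each $n$, let $k_n$ be a Mercer kernel on $\mU$, which may depend on the data. Replacing $(k,\mu_X)$ by $(k_n,\mu_{X,n})$ gives an operator $G_n$ on the finite-dimensional space $L^2(\mu_{X,n})$, with eigenvalues $\lambda_{1,n}\ge\lambda_{2,n}\ge\cdots$, again continued with zeros. Fix any eigenbasis $(\phi_{i,n})_{i:\lambda_{i,n}>0}$ of $G_n$, so that
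\begin{equation}\label{eqEigN}
\int_\mU\overline{\phi_{i,n}}\,\phi_{j,n}\,d\mu_{X,n}=\delta_{ij},\qquad
\lambda_{i,n}\phi_{i,n}(x)=\int_\mU k_n(x,z)\phi_{i,n}(z)\,d\mu_{X,n}(z),\quad\forall x\in\mU.
\end{equation}

\begin{defn}[empirical target function]\label{defEmp}
For $\tau=q\,\Delta t$ with $q\in\mathbb N_0$, and $\lambda_{\ell,n}>0$, the KAF target function is
\[
f_{\tau,\ell,n}=\sum_{i=1}^\ell\alpha_{i,n}(\tau)\phi_{i,n},\qquad
\alpha_{i,n}(\tau)=\frac1n\sum_{j=1}^{n-q}\overline{\phi_{i,n}(x_j)}\,y_{j+q}.
\]
\end{defn}

Definitions~\ref{defIdeal} and~\ref{defEmp} give the restrictions to $\mU$ of the target functions of \cite{AG20}. There they are written in terms of the RKHS-normalized functions $\psi_i=\lambda_i^{1/2}\phi_i$ and $\psi_{i,n}=\lambda_{i,n}^{1/2}\phi_{i,n}$, and the kernels enter the integral operators through their complex conjugates, which satisfy the same hypotheses.

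\section{Error analysis and convergence}\label{secError}

We consider first the distance from $f_{\tau,\ell}$ to $Z_\tau$, and then the distance from $f_{\tau,\ell,n}$ to $f_{\tau,\ell}$.

\subsection{Generalization error}\label{secGen}

As in \cite{AG20}, this part is Parseval's identity. Suppose that $\ker G=\{0\}$. Then every eigenbasis is an orthonormal basis of $L^2(\mu_X)$, and by \eqref{eqZ} the $\alpha_i(\tau)$ are the coefficients of $Z_\tau$ in that basis. Therefore
\begin{equation}\label{eqGen}
\lVert f_{\tau,\ell}-Z_\tau\rVert^2_{L^2(\mu_X)}
=\sum_{i>\ell:\,\lambda_i>0}\lvert\alpha_i(\tau)\rvert^2
\le\sum_{i:\,0<\lambda_i\le\lambda_{\ell+1}}\lvert\alpha_i(\tau)\rvert^2=:\rho_\ell(\tau)^2.
\end{equation}
The last sum runs over whole eigenspaces, so $\rho_\ell(\tau)$ does not depend on the eigenbasis. It decreases to $0$ as $\ell\to\infty$, because $\lambda_{\ell+1}\to0$. If $G$ has finite rank, the limit in $\ell$ is understood as the value at $\ell=\operatorname{rank}G$.

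\subsection{Sample error}\label{secSample}

\paragraph{Assumptions for convergence.}
The remaining assumptions of \cite{AG20} are:
\begin{enumerate}[label=(A\arabic*),start=3,leftmargin=3.5em]
\item $\int g\,d\mu_n\to\int g\,d\mu$ for every bounded continuous $g:\Omega\to\mathbb C$.
\item $k_n\to k$ uniformly on $\mU\times\mU$.
\item $U^\tau Y$ is bounded on $X^{-1}(\mU)$ for each lead time $\tau$ under consideration.
\end{enumerate}
They let us pass to the limit in integrals. Suppose that $g_n\to g$ in $C(\mU)$, possibly along a subsequence, and that $h$ is bounded and continuous on $X^{-1}(\mU)$. Then, along that subsequence,
\begin{equation}\label{eqW1}
\int(g_n\circ X)\,h\,d\mu_n\to\int(g\circ X)\,h\,d\mu,
\quad\text{and in particular}\quad
\int g_n\,d\mu_{X,n}\to\int g\,d\mu_X.
\end{equation}
To see this, replace $g_n$ by $g$, at a cost of at most $\lVert g_n-g\rVert_{C(\mU)}\sup\lvert h\rvert$. The set $X^{-1}(\mU)$ is closed and carries all the measures, so we may apply (A3) to a bounded continuous extension of $(g\circ X)h$. Likewise,
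\begin{equation}\label{eqW2}
\iint\lvert k_n\rvert^2\,d\mu_{X,n}\,d\mu_{X,n}\to\iint\lvert k\rvert^2\,d\mu_X\,d\mu_X.
\end{equation}
Here (A4) allows us to replace $k_n$ by $k$, and $\lvert k\rvert^2$ is a uniform limit of finite sums of products $g(x)g'(z)$, whose integrals converge by \eqref{eqW1}.

\paragraph{Limits of eigenbases.}
The next lemma takes the place of spectral perturbation theory.

\begin{lem}\label{lemMain}
Every subsequence of $n=1,2,\dots$ has a further subsequence along which $\lambda_{i,n}\to\lambda_i$ for all $i$, and $\phi_{i,n}\to\phi_i$ in $C(\mU)$ whenever $\lambda_i>0$, where $(\phi_i)$ is some eigenbasis of $G$.
\end{lem}

\begin{proof}
\emph{Limits exist.} By (A4), the kernels $k_n$ are equicontinuous and bounded in modulus by a constant $\kappa$. Since the eigenvalues are non-negative and ordered,
\begin{equation}\label{eqTrace}
i\,\lambda_{i,n}\le\tr G_n=\frac1n\sum_{j=1}^nk_n(x_j,x_j)\le\kappa.
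\end{equation}
When $\lambda_{i,n}>0$ we have $\int\lvert\phi_{i,n}\rvert\,d\mu_{X,n}\le1$ by Cauchy--Schwarz, so \eqref{eqEigN} gives
\[
\lambda_{i,n}\lvert\phi_{i,n}(x)\rvert\le\kappa,\qquad
\lambda_{i,n}\lvert\phi_{i,n}(x)-\phi_{i,n}(x')\rvert\le\max_{z\in\mU}\lvert k_n(x,z)-k_n(x',z)\rvert.
\]
By the Arzel\`a--Ascoli theorem and diagonal selection, we can thus pass to a subsequence along which every $\lambda_{i,n}$ has a limit $\theta_i$, and $\phi_{i,n}$ has a limit $\phi_i$ in $C(\mU)$ whenever $\theta_i>0$.

\emph{The limits are eigenfunctions.} Applying \eqref{eqW1} to \eqref{eqEigN}, with $x$ fixed, shows that the $\phi_i$ satisfy \eqref{eqEig} with $\theta_i$ in place of $\lambda_i$. If $\theta_i>0$, then $\phi_1,\dots,\phi_i$ are $i$ orthonormal eigenfunctions of $G$ with eigenvalues at least $\theta_i$. Hence $0\le\theta_i\le\lambda_i$ for every $i$.

\emph{No eigenfunction is missed.} By \eqref{eqTrace}, $\lambda_{i,n}^2\le\kappa^2/i^2$. Dominated convergence, the Hilbert--Schmidt identity \eqref{eqHS}, and \eqref{eqW2} therefore give
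\begin{equation}\label{eqKey}
\sum_i\theta_i^2=\lim_n\sum_i\lambda_{i,n}^2
=\lim_n\iint\lvert k_n\rvert^2\,d\mu_{X,n}\,d\mu_{X,n}
=\iint\lvert k\rvert^2\,d\mu_X\,d\mu_X=\sum_i\lambda_i^2.
\end{equation}
These sums are finite and $0\le\theta_i\le\lambda_i$, so $\theta_i=\lambda_i$ for every $i$. Thus $(\phi_i)$ is an eigenbasis of $G$.
\end{proof}

\begin{rk}
Equicontinuity is also needed in \cite{LBB08}, where it verifies the hypothesis of the perturbation theorem. That theorem then ensures, through resolvents and contour integrals, that multiplicities are preserved and spectral projections converge. In the proof above, \eqref{eqKey} does this work. No estimate involves a gap between eigenvalues, which is why repeated eigenvalues need no separate treatment.
\end{rk}

\paragraph{Uniform convergence of the forecasts.}
Fix $\tau=q\,\Delta t$ and $\ell$ with $\lambda_\ell>0$. The eigenvalue limits in Lemma~\ref{lemMain} do not depend on the subsequence, so $\lambda_{\ell,n}\to\lambda_\ell$ along the whole sequence, and $f_{\tau,\ell,n}$ is defined for all large $n$.

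Now take a subsequence provided by the lemma, and let $i\le\ell$. Since $y_{j+q}=U^\tau Y(\omega_j)$,
\[
\alpha_{i,n}(\tau)=\int(\overline{\phi_{i,n}}\circ X)\,U^\tau Y\,d\mu_n
-\frac1n\sum_{j=n-q+1}^{n}\overline{\phi_{i,n}(x_j)}\,U^\tau Y(\omega_j).
\]
The integral tends to $\alpha_i(\tau)$ by \eqref{eqW1} and (A5). The last sum has $q$ terms, bounded uniformly in $n$, so its contribution is $O(1/n)$. Consequently, along the subsequence,
\[
f_{\tau,\ell,n}=\sum_{i=1}^\ell\alpha_{i,n}(\tau)\phi_{i,n}\to\sum_{i=1}^\ell\alpha_i(\tau)\phi_i\in\mF_{\tau,\ell}
\qquad\text{in }C(\mU).
\]
Every subsequence contains one of this kind, so along the whole sequence
\begin{equation}\label{eqDist}
\dist(f_{\tau,\ell,n},\mF_{\tau,\ell}):=\inf_{f\in\mF_{\tau,\ell}}\lVert f_{\tau,\ell,n}-f\rVert_{C(\mU)}\to0.
\end{equation}

Together, \eqref{eqGen} and \eqref{eqDist} yield \cite[Theorem~14]{AG20}, in a form that also covers truncation inside an eigenspace.

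\begin{thm}\label{thmMain}
Assume \textup{(A1)--(A5)}, and let $\tau=q\,\Delta t$ with $q\in\mathbb N_0$.
\begin{enumerate}[(i)]
\item For every $\ell$ with $\lambda_\ell>0$, the function $f_{\tau,\ell,n}$ is defined for all large $n$, and its distance in $C(\mU)$ from $\mF_{\tau,\ell}$ tends to zero. Thus $f_{\tau,\ell,n}\to f_{\tau,\ell}$ uniformly on $\mU$ whenever the ideal target function is uniquely defined, and in particular whenever $\lambda_\ell>\lambda_{\ell+1}$.
\item If $k$ is $L^2(\mu_X)$-strictly-positive, then $f_{\tau,\ell}\to Z_\tau$ in $L^2(\mu_X)$ for any choice of $f_{\tau,\ell}\in\mF_{\tau,\ell}$, and
\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\lVert f_{\tau,\ell,n}-Z_\tau\rVert_{L^2(\mu_X)}=0.
\]
As $\ell$ runs through the indices at which $f_{\tau,\ell}$ is uniquely defined,
\[
\lim_{\ell\to\infty}\lim_{n\to\infty}f_{\tau,\ell,n}=\lim_{\ell\to\infty}f_{\tau,\ell}=Z_\tau,
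\]
with the limit in $n$ taken in $C(\mU)$ and the limit in $\ell$ taken in $L^2(\mu_X)$.
\end{enumerate}
All these limits are uniform over the lead times $\tau=q\,\Delta t$ in any compact set.
\end{thm}

\begin{proof}
Claim (i) is \eqref{eqDist}. Claim (ii) follows from (i) and \eqref{eqGen}, since
\[
\lVert f_{\tau,\ell,n}-Z_\tau\rVert_{L^2(\mu_X)}\le\dist(f_{\tau,\ell,n},\mF_{\tau,\ell})+\rho_\ell(\tau).
\]
Uniformity holds because a compact set contains only finitely many multiples of $\Delta t$.
\end{proof}

\begin{rk}
Unlike the empirical target function, $f_{\tau,\ell}$ is defined for every real $\tau\ge0$. Suppose that $\tau\mapsto U^\tau Y$ is continuous in $L^2(\mu)$, as it is when $\Phi^t(\omega)$ is jointly continuous in $(t,\omega)$. Then each $\rho_\ell(\tau)$, being the norm of a fixed orthogonal projection of $Z_\tau$, is continuous in $\tau$. By Dini's theorem, the convergence $f_{\tau,\ell}\to Z_\tau$ in (ii) is uniform on compact sets of real lead times as well.
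\end{rk}

\section{Application to a circle rotation}\label{secCircle}

When $\lambda_\ell=\lambda_{\ell+1}$, the set $\mF_{\tau,\ell}$ in Theorem~\ref{thmMain}(i) cannot in general be replaced by a single function. This is so even for a fixed kernel whose nonzero empirical eigenvalues are all simple.

Take $\Omega=\mX=\mU=\mathbb R/2\pi\mathbb Z$ with normalized Lebesgue measure, and
\[
\Phi^t(\omega)=\omega+t,\qquad X(\omega)=\omega,\qquad Y(\omega)=\sin\omega,\qquad k_n(\omega,\omega')=k(\omega,\omega')=\cos(\omega-\omega').
\]
Let $\omega_1=0$ and $\Delta t=a\in(0,\pi)$, with $a/\pi$ irrational. The orbit equidistributes, so (A1)--(A5) hold. The positive eigenvalues of $G$ are $\lambda_1=\lambda_2=1/2$.

The first $n$ samples are symmetric about $\beta_n=(n-1)a/2$. Hence the functions $c_n(\omega)=\cos(\omega-\beta_n)$ and $s_n(\omega)=\sin(\omega-\beta_n)$ are orthogonal in $L^2(\mu_{X,n})$. Their squared norms are $(1+d_n)/2$ and $(1-d_n)/2$, respectively, where
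\[
d_n=\frac1n\sum_{j=1}^n\cos\bigl((2j-n-1)a\bigr)=\frac{\sin(na)}{n\sin a}\ne0.
\]
Since $k(\omega,\omega')=c_n(\omega)c_n(\omega')+s_n(\omega)s_n(\omega')$, for $n\ge2$ these squared norms are the two positive eigenvalues of $G_n$, with eigenfunctions $c_n$ and $s_n$.

If $\sin(na)>0$, the leading eigenfunction is a multiple of $c_n$. As $Y=(\sin\beta_n)c_n+(\cos\beta_n)s_n$, we then have
\[
f_{0,1,n}(\omega)=\sin\beta_n\cos(\omega-\beta_n)=\tfrac12\sin\omega+\tfrac12\sin(na-a-\omega).
\]
The sequence $na$ is dense modulo $2\pi$. Therefore, for every $\gamma\in(0,\pi)$, the function $\frac12\sin\omega+\frac12\sin(\gamma-a-\omega)$ is a uniform limit of a subsequence of $f_{0,1,n}$. The forecasts approach the set $\mF_{0,1}$, but have a continuum of limit points in it.

\section{Conclusions}\label{secConclusions}

The consistency of KAF follows from two elementary properties of kernel matrices: their extended eigenvectors inherit equicontinuity from the kernel, and the sum of their squared eigenvalues is an average of the squared kernel. This applies to any uniformly convergent sequence of Mercer kernels, whatever the multiplicities of the limiting eigenvalues. The only obstruction to convergence at fixed $\ell$ is an ambiguity in the ideal target function itself, and for strictly positive kernels it has no effect on the limit $\ell\to\infty$ in mean square. Like the theorem of \cite{AG20}, our argument gives no rate. Rates require quantitative information about the sampling, and for that purpose perturbation bounds such as those in \cite{LBB08,RBD10} remain the natural tool.

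\appendix

\section{Standard results}\label{app}

Besides dominated convergence and Parseval's identity, the proof of Theorem~\ref{thmMain} uses the following facts; see, e.g., \cite[Chapter~4]{Folland99} for (1)--(3) and \cite[Chapter~VI]{RS80} for (4). Here $\mU$ is a compact metric space.
\begin{enumerate}[(1)]
\item \emph{Arzel\`a--Ascoli.} A subset of $C(\mU)$ is relatively compact if and only if it is bounded and equicontinuous.
\item \emph{Tietze.} A bounded continuous function on a closed subset of a metric space has a bounded continuous extension to the whole space.
\item \emph{Stone--Weierstrass.} Finite sums of products $g(x)g'(z)$, with $g,g'\in C(\mU)$, are dense in $C(\mU\times\mU)$.
\item \emph{Hilbert--Schmidt.} Let $\nu$ be a Borel probability measure and $k$ a continuous Hermitian kernel on $\mU$. The associated integral operator on $L^2(\nu)$ is compact and self-adjoint, $L^2(\nu)$ has an orthonormal basis of its eigenfunctions, and its eigenvalues, counted with multiplicity, satisfy
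\begin{equation}\label{eqHS}
\sum_i\lambda_i^2=\iint\lvert k\rvert^2\,d\nu\,d\nu.
\end{equation}
\end{enumerate}

\end{document}
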